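# Guardrail Selection on Unknown Networks: Exact Limits with Fewer Rounds than Units

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify a treatment allocation from experiment logs, a platform usually has to specify who affects whom, and a wrong specification can void the certificate. We determine how many randomized rounds can replace that specification. Each of $n$ units responds to its own treatment and to a weighted treated share of the others. The weights are unknown, possibly dense, and bounded in operator norm. Every unit has its own unknown smooth response curve.

For a guarded group of size proportional to $n$, the minimax error per guarded unit is a staircase in the number of rounds $R$. When $n^{1-1/k}+\log n\ll R\ll n^{1-1/(k+1)}$, it converges to the worst-case error of approximating a response curve by a polynomial of degree $k$. The lower bound covers every non-adaptive design. A ramp over treatment rates attains it and gives finite-sample safe selection.

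Three thresholds follow. About $\sqrt n$ rounds are necessary and sufficient to be safe on every network while losing nothing, to first order, when a working exposure mapping is correct. Consistent evaluation without a working mapping takes $n^{1-o(1)}$ rounds. Safe optimization over all allocations takes about $n$.

## 1 Introduction

A driver incentive in one zone can pull supply from across a city. A platform that promises to limit the loss in its underserved zones must therefore predict spillovers along links that it may not know.

Kim, Byun, and Jang [16] formalize this decision. From a log of randomized rounds, their rule ESGuard selects a budgeted allocation or abstains, and it asymptotically controls the probability of an unsafe selection. The guarantee needs the correct exposure mapping and valid curvature bounds. Their experiments show how much rests on the mapping. When it is correct, 1 of 1,576 selections is unsafe. When spillovers follow trip flows instead, 1,286 of 2,300 are.

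We study whether the log can take the place of the mapping. A few strong neighbors are easy to detect. The difficulty is a spillover spread over many weak links. Such links barely move an outcome under random assignment, but a targeted allocation can align with all of them. With $R\ll n$ rounds, the exposure that an allocation gives to any one unit can be essentially unobservable.

The guardrail, however, is a sum over a guarded group $P$. We construct a score for each unit's exposure with variance of order $n/R$. A product of $k$ independent scores estimates the $k$th power of the exposure, and its noise averages out over $P$ once $(n/R)^k\ll|P|$. Varying the treatment rate reveals each unit's response curve. The log therefore evaluates the best degree-$k$ approximation of every curve. We prove that no non-adaptive design does better in the worst case.

Our contributions are:

- **Safe selection without the network.** We give simultaneous finite-sample guardrail bounds that take neither the exposure weights nor a curvature constant as input (Theorem 1).
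- **The exact minimax error.** We identify the thresholds $n|P|^{-1/k}$ and the limiting error between them, including its constant, for every class of smooth curves (Theorem 2).
- **Separate costs for verification, evaluation, and search.** These tasks need about $\sqrt n$, $n^{1-o(1)}$, and $n$ rounds (Corollary 1).

## 2 Related Work

**Safe policy selection.** High-confidence policy improvement [22], Learn then Test [2], and CSPI-MT [8] turn valid tests of candidates into a safe choice. ESGuard [16], the closest work, adds bias bounds for sparsely observed exposures under a known mapping [3]. We keep its decision problem, its sample split, and its subtraction of summed unit-level bias bounds.

**Misspecified and unknown interference.** Schröder et al. [20] bound effects given a user-specified degree of misspecification. Loomba and Eckles [19] bound off-policy bias given the size of the omitted Fourier spectrum. Kandiros et al. [15] develop minimax bounds for a known network. Gao et al. [11] show that one experiment cannot test an exposure mapping without restrictions on the alternative. Our check uses both repeated rounds and such a restriction.

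Without the network, baseline measurements and rollouts can estimate the effect of treating everyone [9, 21, 27]. That effect does not depend on how a chosen set of units aligns with the hidden links. Methods for targeting use many independent clusters [23], assume sparsity [1, 24], or explore by treating each unit alone [12], which takes at least $n$ rounds. We evaluate targeted allocations on one possibly dense network with nonlinear responses and $R\ll n$.

**Functional estimation.** Pairing polynomial approximation with moment-matching priors is due to Lepski et al. [18] and Cai and Low [7]. Our comparison of Gaussian mixtures follows [7, 25]. Exponents of the form $1-1/k$ appear in the work of Kong and Valiant [17] on estimating learnability. Yan et al. [26] treat a known function of regression coefficients in the proportional regime. Here the functions are unknown, the scores must be constructed, and the assignment makes them dependent.

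Our score adapts the covariance identity behind indirect-effect estimators [14], and its analysis resembles the diagonal formula of Aumann and Shapley [4]. The screening step follows the idea of Bresler's greedy influence search [6].

## 3 Problem Formulation

**Units and exposure.** An allocation $a\in\{0,1\}^n$ is feasible if it treats at most $B$ units. The network is an unknown nonnegative matrix $A$ with zero diagonal and unit row sums. Unit $i$ has exposure $e_i(a)=\sum_jA_{ij}a_j$ and expected outcome $\mu_i(a_i,e_i(a))$, with $\mu_i$ unknown. The one-hop, demand-weighted, two-hop, distance-decay, and trip-flow exposures of [16] all have this form.

**Gain and guardrail.** For a guarded group $P$, the guardrail effect is
$$G(a)=\sum_{i\in P}\bigl[\mu_i(a_i,e_i(a))-\mu_i(0,0)\bigr].$$
The gain $W(a)$ is the same sum over all units. Given a tolerance $s>0$, we call $a$ unsafe when $G(a)<-s$. A rule selects from a set $\mathcal C$ of at most $N$ feasible candidates or abstains. It is safe at level $\alpha$ if, on every model, it selects an unsafe allocation with probability at most $\alpha$.

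**Logged rounds.** Round $r$ records an assignment $x^r$ and outcomes $y^r_i=\mu_i(x^r_i,e_i(x^r))+\varepsilon^r_i$. A design is any joint law of $x^1,\dots,x^R$, chosen before the candidates or outcomes are seen. This includes cluster randomization, switchbacks, and rollouts. The budget constrains deployment, and Section 5.3 also applies it to the log.

**Models.** A model satisfies the following conditions for a constant $K\ge1$.

- **(A1)** $\|A\|_{\rm op}\le K$.
- **(A2)** Each curve $\mu_i(t,\cdot)$, $t\in\{0,1\}$, and its first two derivatives are bounded by $K$ in absolute value on $[0,1]$.
- **(A3)** Given the assignments, the noise vectors are independent, the law of $\varepsilon^r$ depends only on $x^r$, and $\mathbb E[e^{\langle v,\varepsilon^r\rangle}\mid x^r]\le e^{K^2\|v\|^2/2}$ for all $v$.

Condition (A1) holds whenever the column sums are at most $K^2$, and it places no bound on degrees. Condition (A3) allows dependence within a round.

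For a curve $\phi$ and a class $\mathcal F$ of curves, write
$$E_k(\phi)=\min_{\deg Q\le k}\|\phi-Q\|_\infty,\qquad E_k(\mathcal F)=\sup_{\phi\in\mathcal F}E_k(\phi),$$
with the norm taken on $[0,1]$. We write $u\ll v$ for $u/v\to0$.

## 4 Method

The method has two integer parameters, a degree $k\ge1$ and a resolution $m$. Set
$$\delta=m^{-1/8},\qquad L=\log(16kN/\alpha),\qquad d=\max\{|P|,\lceil L\rceil\}.$$

### 4.1 Ramped design

Let $\Pi=\{1/m,\dots,(m-1)/m\}$ and $J=\lfloor R/(4km)\rfloor$. At each rate $p\in\Pi$, run $4kJ$ independent rounds that treat units independently with probability $p$. Half of them are training rounds. The rest form $k$ calibration folds, each with $J$ pairs of rounds at every rate. The candidates may depend on the training half.

### 4.2 Strong neighbors and response curves

Fix a candidate $a$ and a unit $i$. For a set $H$ of units and a round at rate $p$, define
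$$V_H=y_i\,\frac{\mathbf 1\{x_H=a_H\}}{\Pr_p[x_H=a_H]},\qquad F_H(p)=\mathbb E_pV_H=\mathbb E_p[y_i\mid x_H=a_H].$$
Let $\hat F_H(p)$ be the training average of $V_H$ at rate $p$.

Screening starts from $H=\{i\}$. While $|H|<m^4$, search in a fixed order for a set $S$ with $|S|<m$, a unit $j\notin H\cup S$, and a rate $p\in\Pi$ such that
$$|\hat F_{H\cup S\cup\{j\}}(p)-\hat F_{H\cup S}(p)|>2m^{-3}.\tag{1}$$
If the search succeeds, add $j$ alone to $H$. Otherwise stop. Call the result $H_i$.

Let $\hat g_i$ interpolate $\hat F_{H_i}$ linearly on $\Pi$ and be constant on the two end intervals of $[0,1]$. Let $[p_i,p_i+1/m]$ be its steepest segment between consecutive rates, with signed slope $\kappa_i$. Unit $i$ is *active* if $|\kappa_i|\ge m^{-1/2}$.

The point at which this curve should be evaluated is the unobserved residual exposure
$$\theta_i=\frac{\sum_{j\notin T_i}A_{ij}a_j}{\sum_{j\notin T_i}A_{ij}},\qquad T_i=H_i\cup\{j:A_{ij}>1/m\},\tag{2}$$
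with $0/0=0$.

### 4.3 Exposure scores and lower bounds

For an active unit, fold $l$ gives the score
$$Z^l_i=\frac1{\kappa_i}\left[\frac1J\sum_{\text{pairs}}\frac{(V_{H_i}-V'_{H_i})\langle a,x-x'\rangle}{2p_i(1-p_i)}-\frac{\hat F_{H_i}(p_i)}{p_i}\sum_{j\in H_i}a_j\right].\tag{3}$$
The sum runs over the fold's pairs at rate $p_i$, and primes mark the second round of a pair. Inactive units have $Z^l_i=0$. Let $\bar Z^l_i$ be $Z^l_i$ clipped at $\pm4(d/L)^{1/k}$.

Let $Q_i(z)=\sum_{q=0}^kc_{iq}z^q$ be the best uniform approximation of $\hat g_i$, and let $\hat\mu_i^0$ be unit $i$'s value of $\hat F_\emptyset(1/m)$. The estimate, bias bound, and lower bound are
$$\tilde G(a)=\sum_{i\in P}\Bigl[\sum_{q=0}^kc_{iq}\prod_{l=1}^q\bar Z^l_i-\hat\mu^0_i\Bigr],\qquad \beta(a)=\sum_{i\in P}E_k(\hat g_i),$$
$$\ell(a)=\tilde G(a)-\beta(a)-\delta|P|.\tag{4}$$
The gain estimate $\tilde W$ is the same construction with all units in place of $P$.

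**Checking a working mapping.** Suppose $k\ge2$ and the platform has working weights $A^\circ$. Compute $\theta^\circ_i$ from (2) using $A^\circ$, and set
$$\Delta(a)=\sum_{i\in P\text{ active}}\bigl[\bar Z^1_i\bar Z^2_i-2\theta^\circ_i\bar Z^1_i+(\theta^\circ_i)^2\bigr],\qquad G^\circ(a)=\sum_{i\in P}\bigl[\hat g_i(\theta^\circ_i)-\hat\mu^0_i\bigr].$$
The check accepts if $\Delta(a)\le m^{-1/3}|P|$. In that case, replace $\ell(a)$ by $\max\{\ell(a),\,G^\circ(a)-\delta|P|\}$.

### 4.4 Selection and guarantees

**Algorithm 1.**

1. On the training half, generate $\mathcal C$ and compute $H_i$, $\hat g_i$, and $Q_i$ for every candidate and unit.
2. On the calibration folds, compute $\ell(a)$ and $\tilde W(a)$, applying the check if working weights are given.
3. Among candidates with $\ell(a)\ge-s$, select one with the largest $\tilde W(a)$. Abstain if none passes with $\tilde W(a)>0$.

**Theorem 1 (Bounds on an unknown network).** *There are constants $m_0(k,K)$ and $C(k,m)$ with the following property. Let $m\ge m_0$, $L\le K|P|$, and*
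$$R\ge C(k,m)\Bigl[\log(n/\alpha)+n\bigl(L/|P|\bigr)^{1/k}\Bigr].\tag{5}$$
*Under (A1) to (A3), with probability at least $1-\alpha$, every $a\in\mathcal C$ satisfies:*

*(i) $|\tilde G(a)-G(a)|\le\beta(a)+\delta|P|$.*

*(ii) With $\Lambda_i=\sum_jA_{ij}\mathbf 1\{A_{ij}\le1/m\}$,*
$$\beta(a)\le\sum_{i\in P}\min\bigl\{E_k(\mu_i(a_i,\cdot)),\ K\Lambda_i^2/16\bigr\}+\delta|P|.$$

*(iii) If $k\ge2$ and the check accepts, then $|G^\circ(a)-G(a)|\le\delta|P|$. If $k\ge 2$ and $A^\circ=A$, the check accepts.*

*In particular, Algorithm 1 is safe at level $\alpha$.*

Appendix A.1 gives the proof. Part (ii) shows that only weak links create bias beyond $\delta|P|$. On an unknown unweighted graph with degrees below $m$ and $|P|\asymp n$, the choice $k=1$ already suffices, with $O(\log(nN/\alpha))$ rounds. Part (iii) makes acceptance a certificate, which non-rejection by the residual check of [16] is not.

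The theorem also controls gain. Suppose all curves lie in $\mathcal F$, and put $u=2E_k(\mathcal F)+4\delta$. Applying the theorem to $P$ and to the whole population shows that, with probability at least $1-2\alpha$, the output $\hat a$ is safe and
$$W(\hat a)\ge W(a)-un\quad\text{for every }a\in\mathcal C\text{ with }G(a)\ge-s+u|P|.\tag{6}$$
Indeed, every such $a$ passes, and every gain estimate is within $un/2$ of its target.

## 5 Results

Fix $\rho\in(0,1/2]$ with $K^2>1/\rho$, and let $B=\lfloor\rho n\rfloor$. Let $\mathcal F$ be any nonempty class of curves satisfying (A2). The minimax error per guarded unit is
$$\mathfrak R=\inf_{\text{design},\,\hat G}\ \sup_{a,\ \text{model}}\ \frac{\mathbb E|\hat G(a)-G(a)|}{|P|}.$$
The supremum is over feasible allocations and models with curves in $\mathcal F$. The estimator is given $a$ and $\mathcal F$.

### 5.1 The minimax staircase

**Theorem 2 (Exact limits).** *Fix $k\ge1$ and let $n,|P|\to\infty$.*

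*(i) If $R\gg\log n+n|P|^{-1/k}$, then $\limsup\mathfrak R\le E_k(\mathcal F)$.*

*(ii) If $R\ll n|P|^{-1/(k+1)}$, then $\liminf\mathfrak R\ge E_k(\mathcal F)$.*

*(iii) Under the condition in (ii), let $\phi\in\mathcal F$ be nonincreasing and let $0<\epsilon<E_k(\phi)$. For every design there are a candidate $a$ and a tolerance $s>0$ such that every rule that is safe at level $\alpha$ selects $a$ with probability at most $\alpha+o(1)$ on some model with*
$$G(a)\ge-s+2(E_k(\phi)-\epsilon)|P|.$$

Appendix A.2 gives the proof. Between consecutive thresholds, $\mathfrak R\to E_k(\mathcal F)$. Part (iii) shows that the safety margin in (6), including its factor 2, is optimal for classes of harmful spillovers. The theorem allows $\mathcal F$ to be a single curve, so knowing the curve does not lower the limit.

Table 1 shows the first steps. Its last column uses the spillover shape simulated in [16], with bounds obtained by truncating the Chebyshev series.

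*Table 1. Limiting minimax error when $|P|\asymp n$.*

| Rounds | Limit of $\mathfrak R$ | For $\phi(z)=1-e^{-3z}$ |
|---|---|---|
| $\log n\ll R\ll n^{1/2}$ | $E_1(\mathcal F)$ | at most 0.195 |
| $n^{1/2}\ll R\ll n^{2/3}$ | $E_2(\mathcal F)$ | at most 0.044 |
| $n^{2/3}\ll R\ll n^{3/4}$ | $E_3(\mathcal F)$ | at most 0.008 |

### 5.2 Verification, evaluation, and search

**Corollary 1.** *Let $|P|\asymp n$, fix $\alpha\in(0,1/2)$, and let $\mathcal F$ contain all curves satisfying (A2).*

*(a) If $R\gg\sqrt n$, one design gives, for any candidate and any working weights, a lower bound with two properties. It has coverage $1-\alpha$ on every model, and it is within $o(n)$ of $G(a)$ with probability at least $1-\alpha$ when the working weights are correct. If $R\ll\sqrt n$, no design does.*

*(b) $\mathfrak R\to0$ if and only if $R\ge n^{1-o(1)}$. For $R=n^{1-\epsilon}$ with fixed $\epsilon\in(0,1)$, all limit points of $\mathfrak R$ lie between two positive absolute constants times $K\epsilon^2$.*

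*(c) If $R\gg n$, a safe rule satisfies (6) with $u=o(1)$ over all feasible allocations. If $R\ll n$, every design and rule forgoes expected gain $(1-\rho-o(1))n$ on some model in which all allocations are safe.*

For example, $n/(\log n)^{100}$ rounds evaluate any given allocation consistently, although they are too few to find a good one. Appendix A.3 gives the proof.

### 5.3 Ramps within the budget

The ramp of Section 4.1 reaches rates near one. For analytic curves, such as the one in Table 1, low rates suffice.

**Proposition 1.** *Suppose every curve in $\mathcal F$ extends analytically, with modulus at most $K$, to the complex points within a fixed distance of $[0,1]$. Then, for any fixed $\bar\rho>0$, Theorem 2(i) holds with a design that uses only rates at most $\bar\rho$.*

With $\bar\rho<\rho$ and $R\le n$, all logged rounds meet the budget with probability tending to one. The proof is in Appendix A.3.

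## 6 Discussion and Conclusion

**Main findings.** A platform can certify a targeted allocation long before it can learn its network. Each threshold $n|P|^{-1/k}$ makes one more moment of the exposures estimable. In the worst case, the remaining error is exactly the part of the response curve that these moments miss.

**Scope and extensions.** The one-slot carryover of [16] fits the model if two slots at a common rate are read as one round with $2n$ treatment coordinates. The restriction to one weighted share per unit cannot simply be removed. With two shares, the remark after Lemma 4 shows that consistent evaluation can require order $n^2/|P|$ rounds.

**Limitations.** The results concern first-order error on large networks. Our constant $C(k,m)$ is of size $m^{O(m^4)}$ for fixed $k$, and screening takes time $n^{O(m)}$ per candidate. Theorem 1 therefore gives no usable certificate for a few hundred zones, and we report no simulations.

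The algorithm does not use $K$, but the resolution at which it becomes valid does depend on $K$. We do not determine the error exactly at the thresholds or claim that the dependence on $N$ is sharp. Dominant hubs that violate (A1) and adaptively chosen assignments remain open.

## A Proofs

A variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2v/2}$ for all real $u$. We use the following standard facts [5, 10, 13].

- A function of independent variables with bounded differences $c_j$ has proxy $\sum_jc_j^2/4$.
- The mean of $B$ draws without replacement from numbers in $[0,1]$ has proxy $1/(4B)$.
- If $X$ has proxy $v$ under $\mathbb Q$, then $\mathbb E_{\mathbb P}X-\mathbb E_{\mathbb Q}X\le\sqrt{2v\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
- Jackson's theorem gives $E_k(\phi)\le C\|\phi''\|_\infty/k^2$. Interpolation at the two Chebyshev nodes gives $E_1(\phi)\le\|\phi''\|_\infty/16$.
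- A polynomial of degree at most $k$ is the best approximation exactly when its error attains its maximum modulus, with alternating signs, at $k+2$ points.

Constants may change between lines. In Appendix A.1 they depend only on their subscripts.

### A.1 Proof of Theorem 1

Take $m\ge36K^2$. Let $\mathcal T$ be the event that $|\hat F_H(p)-F_H(p)|\le m^{-7}$ for every unit, every rate, every $H$ with $|H|\le2m^4$, and every pattern $a_H$. There are at most $nm(2n+1)^{2m^4}$ cases, and each $V_H$ has proxy at most $C_m$. By (5) and a union bound, $\Pr[\mathcal T]\ge1-\alpha/2$.

For the rest of the proof, condition on a training half in $\mathcal T$ and fix a candidate $a$. Define
$$\lambda_i=\sum_{j\notin T_i}A_{ij},\qquad g_i(z)=\mu_i\Bigl(a_i,\sum_{j\in T_i}A_{ij}a_j+\lambda_iz\Bigr),\qquad\vartheta_i=\mathbb EZ^l_i.$$
Then $g_i(\theta_i)=\mu_i(a_i,e_i(a))$, and $\vartheta_i$ does not depend on $l$.

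**Lemma 1 (Screening and scores).**

*(a) Every $j\in H_i\setminus\{i\}$ has $A_{ij}\ge m^{-4}$.*

*(b) $|\hat F_{H_i}-g_i|\le2K/m$ on $\Pi$, and $\|\hat g_i-g_i\|_\infty\le3K/m$.*

*(c) If $i$ is active, then $|\vartheta_i-\theta_i|\le6K/\sqrt m\le1$.*

*Proof.* Drop the index $i$, and write $w_j=A_{ij}$ and $\phi=\mu_i(a_i,\cdot)$.

(a) Once $x_i$ is fixed, conditioning on a further coordinate $j$ changes the mean by at most $Kw_j$. A unit added by (1) therefore has $Kw_j\ge2m^{-3}-2m^{-7}\ge m^{-3}$, which proves (a). It also gives $|H|\le Km^3+1<m^4$. Screening thus stops because the search fails, so
$$|F_{H\cup S\cup\{j\}}(p)-F_{H\cup S}(p)|\le3m^{-3}\quad\text{for all }|S|<m,\ j,\ p\in\Pi.\tag{7}$$

(b) Fewer than $m$ weights exceed $1/m$. Adding the elements of $T\setminus H$ one at a time in (7) gives $|F_T-F_H|\le3m^{-2}$ on $\Pi$.

Given $x_T=a_T$, the exposure has variance at most $\frac14\sum_{j\notin T}w_j^2\le1/(4m)$. Taylor's theorem gives $|F_T-g|\le K/(8m)$. Hence $|\hat F_H-g|\le2K/m$ on $\Pi$. Since $g$ is $K$-Lipschitz, interpolation adds at most $K/m$.

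(c) Let $p=p_i$. For $j\notin H$, let $D_j$ be the expected effect on $y_i$ of switching $x_j$ from 0 to 1, at rate $p$ and given $x_H=a_H$. Differentiating the product measure gives $F_H'(p)=\sum_{j\notin H}D_j$. The second derivative is a sum of expected mixed differences, each bounded by $Kw_jw_{j'}$, so $|F_H''|\le K$. Therefore
$$\Bigl|\kappa-\sum_{j\notin H}D_j\Bigr|\le\frac K{2m}+2m^{-6}\le\frac Km.\tag{8}$$

For $j\in T\setminus H$, the identity $F_{H\cup\{j\}}-F_H=(a_j-p)D_j$ and (7) give $|D_j|\le3m^{-2}$. For $j\notin T$, the mean value theorem gives $|D_j-w_j\chi|\le Kw_j^2$, where $\chi=\mathbb E_p[\phi'(e_i(x))\mid x_H=a_H]$ does not depend on $j$. By (2), $\sum_{j\notin T}(a_j-\theta)w_j=0$. It follows that
$$\Bigl|\sum_{j\notin H}(a_j-\theta)D_j\Bigr|\le\frac3m+\frac Km\le\frac{4K}m.\tag{9}$$

Each summand in (3) has mean $\sum_ja_j\operatorname{Cov}(V_H,x_j)/(p(1-p))$. The covariance equals $p(1-p)D_j$ for $j\notin H$. It equals $(1-p)F_H(p)$ for $j\in H$ with $a_j=1$. Thus
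$$\kappa\vartheta=\sum_{j\notin H}a_jD_j+\frac{F_H(p)-\hat F_H(p)}p\sum_{j\in H}a_j.$$
The last term is at most $m^{-2}$ in absolute value. With (8) and (9), this gives $|\kappa||\vartheta-\theta|\le6K/m$. Dividing by $|\kappa|\ge m^{-1/2}$ proves (c). ∎

All scores in a fold share the same assignments. The next lemma shows that they nevertheless concentrate in every direction as independent scores would.

**Lemma 2 (Joint concentration).** *If $J\ge L+\log m$, each fold $l$ determines an event $\mathcal B_l$ of probability at least $1-e^{-L}$ such that, with $\sigma^2=C_mn/J$,*
$$\mathbb E\bigl[e^{\langle v,Z^l-\vartheta\rangle}\mathbf 1_{\mathcal B_l}\bigr]\le e^{\sigma^2\|v\|^2/2}\quad\text{for all }v\in\mathbb R^P.\tag{10}$$

*Proof.* Let $v^p$ be the restriction of $v$ to active units with $p_i=p$. For one round at rate $p$, put
$$X=\sum_i\frac{v^p_iV_{H_i}}{2p(1-p)\kappa_i}.$$
The inverse probabilities in $V_{H_i}$ and the factors $1/(p(1-p)|\kappa_i|)$ are at most $C_m$. By (A3), $X$ has conditional proxy $C_m\|v^p\|^2$ given $x$.

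Flipping $x_j$ changes $\mathbb E[V_{H_i}\mid x]$ by at most $C_m(A+I)_{ij}$. For $j\notin H_i$ this follows from the slope bound. For $j\in H_i$ it follows from boundedness and Lemma 1(a). By (A1), the squared bounded differences of $\mathbb E[X\mid x]$ sum to at most
$$C_m\bigl\|(A+I)^\top|v^p|\bigr\|^2\le C_m\|v^p\|^2.$$
So $X$ has unconditional proxy $C_m\|v^p\|^2$.

For a pair, set $\xi=(X-X')/(C_m\|v^p\|)$, or $\xi=0$ if $v^p=0$, and set $\zeta=\langle a,x-x'\rangle/(2\sqrt n)$. With $C_m$ large enough, $\mathbb Ee^{\xi^2}\le2$ and $\mathbb Ee^{\zeta^2}\le2$. Then $Y=\xi\zeta$ satisfies $\mathbb Ee^{|Y|}\le2$ and $|\mathbb EY|\le1$. For every real $u$,
$$\mathbb E\exp\bigl(u(Y-\mathbb EY)-u^2\zeta^2\bigr)\le e^{6u^2}.\tag{11}$$
For $|u|\le1$, drop $-u^2\zeta^2$ and expand the exponential to obtain the bound $1+u^2\mathbb Ee^{|Y-\mathbb EY|}\le1+2eu^2$. For $|u|>1$, the inequality $uY\le u^2\zeta^2+\xi^2/4$ gives the bound $2e^{|u|}$.

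Let $\mathcal B_l$ be the event that $\sum_{\text{pairs}}\zeta^2\le3J$ at every rate. It does not depend on $v$, and it fails with probability at most $m2^Je^{-3J}\le e^{-L}$. Finally,
$$\langle v,Z^l-\vartheta\rangle=\sum_p\sum_{\text{pairs}}u_p(Y-\mathbb EY),\qquad u_p=2C_m\sqrt n\,\|v^p\|/J.$$
Multiplying (11) over the independent pairs bounds the left side of (10) by $\exp(9J\sum_pu_p^2)$, as required. ∎

**Lemma 3 (Products of clipped scores).** *Let $\omega=(d/L)^{1/(2k)}$. Suppose the conclusion of Lemma 2 holds with $\sigma\le\omega/m$, and $m$ is large enough in terms of $k$. For fixed coefficients $|c_{iq}|\le1$, with probability at least $1-4ke^{-L}$,*
$$\Bigl|\sum_{i\in P}\sum_{q=1}^kc_{iq}\Bigl(\prod_{l=1}^q\bar Z^l_i-\vartheta_i^q\Bigr)\Bigr|\le C_kd/m.$$

*Proof.* Pad all vectors with zeros to dimension $d$. We have $\omega\ge1$ and $|\vartheta_i|\le2$, and the clipping level is $4\omega^2$.

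There are at most $(2ed/h)^h$ signed subsets of size $h$. By (10) and a union bound, with probability at least $1-2e^{-L}$ the event $\mathcal B_l$ holds and every set $S$, of any size $h\ge1$, satisfies
$$\sum_{i\in S}|Z^l_i-\vartheta_i|\le\sigma\sqrt{2h\bigl(L+h\log(4ed/h)\bigr)}.\tag{12}$$
We draw two consequences.

First, $h\log(eL/h)\le L$ gives $h\log(4ed/h)\le L+C_kh\omega^2$. For large $m$, the right side of (12) is therefore at most $2\sigma\sqrt{hL}+h\omega^2$. Each clipped coordinate loses at most $|Z^l_i-\vartheta_i|-2\omega^2$. Taking $S$ to be the clipped coordinates gives
$$\|Z^l-\bar Z^l\|_1\le2\sigma\sqrt{hL}-h\omega^2\le\sigma^2L/\omega^2\le L/m^2.\tag{13}$$

Second, for $h>L$, (12) bounds the $h$th largest value of $|Z^l_i-\vartheta_i|$ by $\omega\sqrt{2+2\log(4ed/h)}$. At most $L$ other coordinates remain, and we bound them by the clipping level. Since $L\omega^{2k}=d$, for $1\le q\le k$,
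$$\sum_i|\bar Z^l_i|^{2q}\le L(4\omega^2)^{2q}+C_kd\omega^{2q}\le C_kd\omega^{2q}.\tag{14}$$

The sum in the lemma telescopes to $\sum_{l=1}^k\langle v^l,\bar Z^l-\vartheta\rangle$, where
$$v^l_i=\Bigl(\sum_{q\ge l}c_{iq}\vartheta_i^{q-l}\Bigr)\prod_{l'<l}\bar Z^{l'}_i.$$
Clipping gives $\|v^l\|_\infty\le C_k\omega^{2k}$. Hölder's inequality and (14) give $\|v^l\|\le C_k\sqrt d\,\omega^{k-1}$.

The vector $v^l$ is independent of fold $l$. By (10), the probability that $\mathcal B_l$ holds and $|\langle v^l,Z^l-\vartheta\rangle|>\sigma\sqrt{2L}\,\|v^l\|$ is at most $2e^{-L}$. Outside all the exceptional events, (13) yields
$$|\langle v^l,\bar Z^l-\vartheta\rangle|\le C_k\frac{\omega^k\sqrt{Ld}}m+C_k\frac{\omega^{2k}L}{m^2}\le\frac{C_kd}m.$$
Summing over $l$ proves the lemma. ∎

**Proof of Theorem 1.** Since $L\le K|P|$, we have $d\le2K|P|$ and $n(L/|P|)^{1/k}\ge L/K$. For large $C(k,m)$, condition (5) therefore gives $J\ge L+\log m$ and $\sigma\le\omega/m$.

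The polynomial $Q_i$ is bounded on $[0,1]$ by $2\|\hat g_i\|_\infty\le4K$, so its coefficients are at most $C_kK$. For each candidate, apply Lemma 3 after rescaling, once to the $Q_i$ and, if $k\ge2$, once to the quadratics in $\Delta$. The total failure probability is at most $8kNe^{-L}=\alpha/2$. Work outside this event. Constants in $O(\cdot)$ depend only on $k$ and $K$.

(i) For an active unit, Lemma 1(c) gives $Q_i(\vartheta_i)=Q_i(\theta_i)+O(m^{-1/2})$. For an inactive unit, $\vartheta_i=0$ and $\hat g_i$ varies by at most $m^{-1/2}$. In both cases Lemma 1(b) gives
$$|Q_i(\vartheta_i)-g_i(\theta_i)|\le E_k(\hat g_i)+O(m^{-1/2}).$$
At rate $1/m$, both the own treatment and the exposure have mean $1/m$, so $|\hat\mu^0_i-\mu_i(0,0)|\le4K/m$. Adding the error from Lemma 3 gives $|\tilde G-G|\le\beta+O(m^{-1/2}|P|)$. This proves (i) for $m\ge m_0$.

(ii) We have $E_k(\hat g_i)\le E_k(g_i)+3K/m$. The curve $g_i$ is an affine reparametrization of $\mu_i(a_i,\cdot)$ on a subinterval, so $E_k(g_i)\le E_k(\mu_i(a_i,\cdot))$. Also $E_k(g_i)\le\|g_i''\|_\infty/16\le K\lambda_i^2/16$, and $\lambda_i\le\Lambda_i$.

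(iii) Lemmas 1(c) and 3 give
$$\Delta(a)=\sum_{i\in P\text{ active}}(\theta_i-\theta^\circ_i)^2+O(m^{-1/2}|P|).$$
If $A^\circ=A$, the sum is zero and the check accepts for $m\ge m_0$. Whenever the check accepts, Cauchy–Schwarz gives $\sum_{\text{active}}|\theta_i-\theta^\circ_i|=O(m^{-1/6}|P|)$. Each $g_i$ is $K$-Lipschitz, and inactive curves vary by $O(m^{-1/2})$. Hence $|G^\circ-G|=O(m^{-1/6}|P|)$, which is at most $\delta|P|$ for $m\ge m_0$.

By (i) and (iii), $\ell(a)\le G(a)$ for all candidates, so every passing candidate is safe. ∎

### A.2 Proof of Theorem 2

**Hard networks.** Let $a$ treat a set $S$ of $B$ units. Given $\theta\in[0,1]^n$, let row $i$ of $A$ spread mass $\theta_i$ uniformly over $S\setminus\{i\}$ and mass $1-\theta_i$ uniformly over $S^c\setminus\{i\}$. Then $e_i(a)=\theta_i$. The column sums are at most $n/(B-1)\le K^2$ for large $n$, so (A1) holds. The values $\theta^*_i=(B-a_i)/(n-1)$ give the complete graph.

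Give the guarded units the curve $\phi$ under both own treatments. Give the other units $\theta_i=\theta_i^*$ and any fixed curves in $\mathcal F$. Let all noise be independent standard normal. For $i\in P$, draw the $\theta_i$ independently from laws $\nu^-_i$, or from laws $\nu^+_i$, which may depend on $a$. Let $\mathbb P^-_a$ and $\mathbb P^+_a$ be the resulting laws of the log.

**Lemma 4 (Indistinguishable networks).** *Suppose $\nu_i^-$ and $\nu_i^+$ share their first $k\ge1$ moments for each $i\in P$. For every design, some $a$ of size $B$ satisfies*
$$\mathrm{TV}(\mathbb P^-_a,\mathbb P^+_a)\le C\Bigl(\sqrt{|P|R/n^2}+\sqrt{|P|(R/n)^{k+1}}\Bigr),$$
*where $C$ depends only on $k$, $K$, and $\rho$.*

*Proof.* The assignments have the same law under both hypotheses, whatever $a$ is. It therefore suffices to fix them and bound the average distance over a uniformly random $S$.

Write $e_i(x^r)=b_{ir}+\theta_i\tau_{ir}$. Here $b_{ir}$ is the treated share of $S^c\setminus\{i\}$ in round $r$, and $b_{ir}+\tau_{ir}$ is that of $S\setminus\{i\}$. Removing $i$ changes a share by $O(1/n)$. The bound for sampling without replacement thus gives $\mathbb E_S\tau_{ir}^{2q}=O(n^{-q})$ for each fixed $q$.

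For guarded units, replace the mean $\phi(b_{ir}+\theta_i\tau_{ir})$ by $\phi(b_{ir})+\theta_i\phi'(b_{ir})\tau_{ir}$. For every $\theta$, the Kullback–Leibler divergence between the original and modified laws is at most $\sum_{i\in P}\sum_rK^2\tau_{ir}^4/8$. Pinsker's inequality, convexity, and Jensen's inequality bound the average total variation cost by the first term.

In the modified model, unit $i$ has a sufficient statistic with law $N(\eta_i\theta_i,1)$, where $\eta_i^2=\sum_r\phi'(b_{ir})^2\tau_{ir}^2$. Center $\theta_i$ at its common mean, and let $M^\pm_q$ be its centered moments, so $|M_q^\pm|\le1$. Relative to $N(0,1)$, the two mixtures have densities
$$f^\pm(z)=\mathbb E^\pm e^{\eta_i\theta_iz-\eta_i^2\theta_i^2/2}=\sum_{q\ge0}\frac{\eta_i^qM^\pm_q}{q!}\mathrm{He}_q(z),$$
where the Hermite polynomials $\mathrm{He}_q$ are orthogonal with squared norms $q!$. Jensen's inequality gives $f^-\ge e^{-\eta_i^2/2}$. Hence
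$$\chi^2\le e^{\eta_i^2/2}\sum_{q>k}\frac{4\eta_i^{2q}}{q!}.$$

The squared Hellinger distance is at most $\min\{2,\chi^2\}\le C\eta_i^{2k+2}$. It is subadditive over the independent units and bounds the squared total variation. Minkowski's inequality gives $\mathbb E_S\eta_i^{2k+2}\le C(R/n)^{k+1}$, which yields the second term. ∎

*Remark.* Suppose outcomes could depend on both shares. The mean $-\tau_{ir}^2$ would give $G(a)=-|P|$, yet its average divergence from the zero model is only $O(|P|R/n^2)$.

**Proof of Theorem 2.** (i) Fix $m\ge m_0$ and $\alpha$. For large $n$, Theorem 1 applies with $N=1$, and its design does not depend on $a$. Clip $\tilde G$ to $[-2K|P|,2K|P|]$. Parts (i) and (ii) of Theorem 1 give $\mathfrak R\le E_k(\mathcal F)+2\delta+4K\alpha$. Now let $m\to\infty$ and $\alpha\to0$.

(ii) Fix $\phi\in\mathcal F$ with $E_k(\phi)>0$, and let $z_0<\dots<z_{k+1}$ be its alternation points. The divided-difference weights $\prod_{j'\ne j}(z_j-z_{j'})^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Normalizing their positive and negative parts gives two laws with the same first $k$ moments. We label them $\nu^\pm$ so that
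$$\gamma^+-\gamma^-=2E_k(\phi),\qquad\gamma^\pm=\int\phi\,d\nu^\pm-\phi(0).$$

Both terms in Lemma 4 tend to zero, the first because $|P|R/n^2\le R/n\to0$. Take the allocation $a$ that the lemma provides. Under $\nu^\pm$, the ratio $G(a)/|P|$ has mean $\gamma^\pm$ and standard deviation at most $K/\sqrt{|P|}$. Every estimator satisfies
$$\mathbb E^-\Bigl|\frac{\hat G}{|P|}-\gamma^-\Bigr|+\mathbb E^+\Bigl|\frac{\hat G}{|P|}-\gamma^+\Bigr|\ge(\gamma^+-\gamma^-)(1-\mathrm{TV}).$$
Thus $\mathfrak R\ge E_k(\phi)-o(1)$. Take the supremum over $\phi$.

(iii) Use the same priors and set $-s=(\gamma^-+\epsilon)|P|$. Since $\phi$ is nonincreasing, $\gamma^+\le0$, so $s>0$. Under $\nu^-$ the candidate is unsafe with probability $1-o(1)$. A safe rule therefore selects it with probability at most $\alpha+o(1)$, and by Lemma 4 the same holds under $\nu^+$.

Under $\nu^+$, with probability $1-o(1)$,
$$G(a)\ge(\gamma^+-\epsilon)|P|=-s+2(E_k(\phi)-\epsilon)|P|.$$
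By averaging, some network in this event has selection probability at most $\alpha+o(1)$. ∎

### A.3 Proofs of Corollary 1 and Proposition 1

**Corollary 1(a).** For $R\gg\sqrt n$, apply Theorem 1 with $k=2$, $N=1$, and $m\to\infty$ slowly enough for (5).

For $R\ll\sqrt n$, let the working graph be complete and take $\phi(z)=-z^2/2$. Apply Lemma 4 with $k=1$, where $\nu_i^+$ is the point mass at $\theta_i^*$ and $\nu_i^-$ is Bernoulli$(\theta^*_i)$. Under $\nu^-$, $G(a)/|P|\to-\rho/2$ in probability. A valid lower bound is then at most $(-\rho/2+o(1))|P|$ with probability at least $1-\alpha-o(1)$.

By the lemma, this also holds on the complete graph, where $G(a)/|P|\to-\rho^2/2$. The gap is of order $n$, and $1-\alpha>\alpha$, so the second property fails.

**Corollary 1(b).** The curve $K\cos(\pi(k+1)z)/(\pi(k+1))^2$ satisfies (A2) and alternates at $k+2$ points. With Jackson's theorem, this gives
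$$\frac K{\pi^2(k+1)^2}\le E_k(\mathcal F)\le\frac{CK}{k^2}.$$
For $R=n^{1-\epsilon}$, use Theorem 2(i) with $k=\lceil1/\epsilon\rceil-1$ and Theorem 2(ii) with $k=\lfloor1/\epsilon\rfloor$.

If $R\ge n^{1-o(1)}$, part (i) applies for every $k$, so $\mathfrak R\to0$. Otherwise $R\le n^{1-\epsilon}$ along a subsequence for some $\epsilon>0$, and part (ii) bounds $\mathfrak R$ away from zero there.

**Corollary 1(c).** With $N\le2^n$ and fixed $k$, we have $L=O(|P|)$. The condition $L\le K|P|$ then holds after enlarging $K$, which preserves (A1) to (A3). If $R\gg n$, (5) eventually holds for all fixed $k$ and $m$. Letting both grow slowly gives (6) with $u=o(1)$.

For the converse, use the hard networks with all curves $\phi(z)=z$, all $\theta_i=1$, and a hidden uniformly random $S$. Every allocation is safe. Summing exposures gives $W(\hat a)=n|\hat a\cap S|/B$, whose maximum is $n$.

Compare this with the joint law in which the log comes from the complete graph, independently of $S$. The divergence is at most $\frac12\sum_{i,r}\mathbb E\tau_{ir}^2=O(R)$. Under the comparison law, $|\hat a\cap S|/B-|\hat a|/n$ has mean zero and proxy $1/(4B)$. Since $|\hat a|\le\rho n$, the third fact listed above gives
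$$\mathbb EW(\hat a)/n\le\rho+O(\sqrt{R/n}).$$
Some choice of $S$ does no better than this average. ∎

**Proposition 1.** Let $\mathcal H$ be the class of all real curves with the stated analytic extension. It contains each $g_i$, because the affine map defining $g_i$ sends the complex neighborhood into itself.

Run the method on $\Pi'=\Pi\cap(0,\bar\rho]$, computing $H_i$, $p_i$, and $\kappa_i$ from those rates as before. Then replace $\hat g_i$ by a member of $\mathcal H$ closest to $\hat F_{H_i}$ in maximum norm on $\Pi'$. Lemma 1(a), Lemma 1(c), the first bound of Lemma 1(b) on $\Pi'$, and Lemmas 2 and 3 are unchanged.

On $\Pi'$, we have $|\hat g_i-g_i|\le4K/m$. For an inactive unit, $g_i$ is also within $m^{-1/2}+4K/m$ of the constant $g_i(1/m)$ on $\Pi'$. By Montel's theorem, $\mathcal H$ is compact in $C[0,1]$. By the identity theorem, its members are determined by their values on $[0,\bar\rho]$. Both differences therefore tend to zero on all of $[0,1]$ as $m\to\infty$, uniformly over models.

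These are the only two uses of the full grid in the proofs of Theorem 1(i) and (ii). Those parts thus hold with $\delta$ replaced by a quantity that tends to zero as $m\to\infty$, and Theorem 2(i) follows as before. ∎
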